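# Block Size versus Memory: A Phase Diagram for Random Products of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized coordinate descent multiplies its error by random orthogonal projections. For summable power-law spectra, Chen, Liu, He and Dong analyze it through a product of independent projections in Hilbert space. We ask how much dependence such a product tolerates. The answer depends on the block size $R$, the codimension of one step.

For stationary sequences whose maximal correlation $\rho(n)$ decays exponentially, the products converge strongly almost surely whenever $\mathbb E\log(1+R)<\infty$. This condition is exact. Every law on the nonnegative integers that violates it occurs in a divergent example, driven by a reversible Markov chain with spectral gap arbitrarily close to one. When $\rho(n)=O(n^{-a})$ with $a>1/2$, the condition $\mathbb ER^\gamma<\infty$ forces convergence if and only if $\gamma>1/(1+2a)$. In both regimes, no restriction on $R$ is needed if the sequence is also $\beta$-mixing.

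## 1 Introduction

Kaczmarz's method, coordinate descent and their block versions share one error recursion: $h_t=P_th_{t-1}$, where $P_t$ is an orthogonal projection in a suitable inner product [7]. Convergence guarantees that do not deteriorate with the dimension lead to the same recursion in Hilbert space. Chen, Liu, He and Dong [3] take this route for matrices with Haar eigenvectors and eigenvalues $j^{-p}$, $p>1$. They show that the number of coordinate updates needed for a fixed accuracy stays bounded in probability as the dimension grows.

Their argument invokes almost sure strong convergence for products of i.i.d. projections [3, Appendix A.3]. However, the reference given there [1] proves weak convergence for a finite family, and strong convergence is false for general deterministic orders [12, 15]. The randomness is therefore essential, which raises a question. How much may the sampler remember of its past before convergence fails, and does the answer depend on how many directions are updated at once?

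In this paper, we show that memory and block size trade off against each other, and we locate the boundary for exponential, stretched-exponential and sufficiently fast polynomial decay of correlations. Large blocks, which remove more error in a single step, are what make failure possible. Our convergence theorem also covers the i.i.d. statement invoked in [3].

**Contributions.**

1. We establish a phase diagram for stationary sequences (Theorem 1). For $\rho(n)=O(e^{-cn^\alpha})$, $0<\alpha\le1$, the exact condition on the block-size law is $\mathbb E\log^{1/\alpha}(1+R)<\infty$. For $\rho(n)=O(n^{-a})$, $a>1/2$, the critical moment has order $1/(1+2a)$, and its finiteness does not suffice.
2. We show that reversibility and a spectral gap do not guarantee convergence under Markov sampling. A gap does suffice when combined with either a logarithmic moment or $\beta$-mixing (Theorem 2).

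Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results, and Section 5 records their limits. The convergence proofs are in Appendix A and the constructions are in Appendix B.

## 2 Related work

**Products of projections.** For a finite family, strong convergence holds along periodic orders [9] and quasi-periodic orders [16]. Weak convergence holds along all orders [1]. Paszkiewicz [15] and Kopecká and Müller [12] constructed products that diverge in norm. We borrow their basic device, which turns a vector through a right angle by many projections at little cost in norm.

The closest positive result is due to Melo, da Cruz Neto and de Brito [14], who prove strong convergence for almost every independent order from a finite family. Thimm [18] gives a topological counterpart. Eskandari and Moslehian [5, 6] treat countable families along structured orders. Projections onto hyperplanes are studied in [8, 13], and we claim no novelty for independent hyperplanes. The subsequence step in Proposition 4 is in the spirit of [14, 16]. The Bessel inequality in Lemma 5 is the block form of a standard Kaczmarz identity [13].

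**Dependent sampling.** Sun, Sun, Xu and Yin [17] analyze finite-dimensional block coordinate descent driven by a Markov chain. Bradley [2] surveys the mixing coefficients used here. Variance bounds like the first assertion of Lemma 3 go back to Ibragimov [10]. Our correlation estimate in Lemma 9 adapts the orthogonal-decomposition argument of Dembo, Kagan and Shepp [4]. We are not aware of earlier work identifying a trade-off between correlation decay and codimension.

## 3 Framework

### 3.1 The projection process

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. Let $(P_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of random orthogonal projections, and put
$$Q_t=I-P_t,\qquad R_t=\operatorname{rank}Q_t,\qquad R=R_0,\qquad M=\{x:P_0x=x\text{ a.s.}\}.$$
For exact block coordinate descent in the energy inner product, $R_t$ is the number of coordinates updated at time $t$. The limit process in [3] has $R_t=1$.

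We say that the sequence **converges** if, almost surely, $P_n\cdots P_1h$ tends in norm to the projection of $h$ onto $M$ for every $h$. We say that it **diverges** if there is a deterministic $h$ for which, almost surely, $P_n\cdots P_1h$ has no norm limit.

The results also hold over $\mathbb C$. Viewing a complex space as real only doubles $R$, and the examples can be complexified.

### 3.2 Two measures of memory

Write $\mathcal F_{\le m}$ and $\mathcal F_{\ge m}$ for the $\sigma$-fields generated by the corresponding $P_t$. The maximal correlation is
$$\rho(n)=\sup\bigl\{|\operatorname{Corr}(f,f')|:\ f\in L^2(\mathcal F_{\le0}),\ f'\in L^2(\mathcal F_{\ge n})\bigr\}.$$
The coefficient $\beta(n)\in[0,1]$ is the total variation distance between the joint law of $((P_t)_{t\le0},(P_t)_{t\ge n})$ and the product of its two marginals. The sequence is $\beta$-mixing if $\beta(n)\to0$. Both coefficients are nonincreasing, and both vanish for independent sampling.

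## 4 Problems and resolutions

### 4.1 Overview

| Problem | Answer | Proof |
|---|---|---|
| Block size versus correlation decay | phase diagram | Appendices A, B.1, B.2 |
| Markov sampling with a spectral gap | exact moment condition; reversible counterexample | Appendices A, B.3, B.4 |

### 4.2 Problem I: block size versus correlation decay

**Background.** Fix a rate of decay for $\rho(n)$. We ask which moment conditions on $R$ force convergence, with no assumption on the angles between the subspaces.

**Theorem 1 (Phase diagram).** *In each row below, every stationary sequence with the stated decay that satisfies the middle condition converges. For every law on $\{0,1,2,\dots\}$ satisfying the last condition, some stationary sequence with the stated decay and that law of $R$ diverges.*

| Decay of $\rho(n)$ | Convergence | Divergent example |
|---|---|---|
| $O(e^{-cn^\alpha})$, $c>0$, $0<\alpha\le1$ | $\mathbb E\log^{1/\alpha}(1+R)<\infty$ | $\mathbb E\log^{1/\alpha}(1+R)=\infty$ |
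| $O(n^{-a})$, $a>1/2$ | $\mathbb ER^\gamma<\infty$ for some $\gamma>\frac1{1+2a}$ | $\mathbb ER^{1/(1+2a)}=\infty$ |

*In addition:*

1. *For every $a>1/2$, there is a divergent stationary sequence with $\rho(n)=O(n^{-a})$ and $\mathbb ER^{1/(1+2a)}<\infty$.*
2. *If $\sum_n\rho(n)/\sqrt n<\infty$ and $\beta(n)\to0$, the sequence converges. Here $R$ is unrestricted and may be infinite.*

#### 4.2.1 Proof sketch

First, a covariance estimate shows that every deterministic vector in $M^\perp$ loses a fixed fraction of its expected energy. This cannot simply be iterated, because the surviving vector may be correlated with future projections.

Second, we bound that correlation. Deleting $n$ projections changes the quadratic form of surviving energy by an operator whose rank is at most twice their total codimension. We test this operator against an average of surviving states, whose fluctuation has Hilbert–Schmidt norm $O(n^{-1/2})$. The resulting critical block size at lag $n$ is
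$$n/\rho(n)^2.$$
Under the moment conditions of the theorem, larger blocks are too rare to preserve any energy.

Third, the counterexamples work at this same size. A vector is turned slowly along a randomly labeled track. A step that collects tracks from the preceding $n$ times hides each of them among about $\rho(n)^{-2}$ decoys. The future then continues the correct track while revealing little about which track it is.

### 4.3 Problem II: Markov sampling

**Background.** Let $P_t=P(X_t)$, where $(X_t)$ is a stationary Markov chain on a standard Borel space and $P(\cdot)$ is measurable. Let $\lambda$ be the norm of the transition operator on mean-zero $L^2$ functions. By a spectral gap we mean $\lambda<1$. Independent sampling has $\lambda=0$, so one might expect a reversible chain with very small $\lambda$ to behave in the same way.

**Theorem 2 (Spectral gap and logarithmic moment).**

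1. *If $\lambda<1$, and either $\mathbb E\log(1+R)<\infty$ or the chain is $\beta$-mixing, then $(P(X_t))$ converges.*
2. *Let $\theta\in(0,1)$, and let $\nu$ be a law on $\{0,1,2,\dots\}$ with infinite logarithmic moment. There are a stationary reversible chain with $\lambda\le\theta$ and a map $P(\cdot)$ such that $R\sim\nu$ and $(P(X_t))$ diverges.*
3. *There are a stationary, irreducible, aperiodic chain on a countable set and projections $P(x)$ of finite codimension such that $(P(X_t))$ diverges.*

Stationary aperiodic Harris chains are $\beta$-mixing [2, Section 3], and this includes the chain in part 3. Thus a spectral gap and $\beta$-mixing together give convergence for all block sizes, while neither does so alone.

#### 4.3.1 Proof sketch

Part 1 follows from Theorem 1, since the Markov property gives $\rho(n)\le\lambda^n$.

For part 2, the chain is an i.i.d. scenery on a regular tree, seen from a random walker. Each vertex owns a track. A block of size $R$ can serve all vertices within distance of order $\log R$. If the logarithmic moment is infinite, the starting vertex is served infinitely often, and its vector escapes with positive norm. Part 3 uses rare, long excursions, each of which performs one slow rotation.

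## 5 Discussion

Divergence occurs here in two ways. A sampler can persist long enough to rotate a vector slowly, as in Theorem 2(3). It can also keep hidden information about the current error, as in Theorem 2(2). Under the correlation bounds of Theorem 1, the first mechanism is insufficient, and the second requires large blocks.

We do not determine the phase boundary for $\rho(n)=O(n^{-a})$ with $0<a\le1/2$. The counterexamples remain valid there, but the convergence proof does not apply. On the polynomial boundary we show that the critical moment is insufficient, without classifying every individual law. The theorems give no convergence rates. The divergent examples use designed subspaces and say nothing against the Haar model of [3].

## Appendix A. Proof details for convergence

### A.1 Reductions

Every convergence assertion in Theorem 1 assumes a decay that implies
$$\kappa:=\sum_{i\ge0}2^{i/2}\rho(2^i)<\infty .$$
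We assume this throughout the appendix and set $K=(1+2\kappa)^2$.

The operator $\bar Q=\mathbb EQ_0$ has kernel $M$. By separability, almost surely every $P_t$ fixes $M$ pointwise. Restricting to $M^\perp$, we may assume that $\bar Q$ is injective.

Put $A_{s,t}=P_t\cdots P_s$, with $A_{s,s-1}=I$. As $n\to\infty$, the operators $A_{s,n}^*A_{s,n}$ decrease strongly to an $\mathcal F_{\ge s}$-measurable operator $Y_s$. The sequence $(Y_s)$ is stationary, and
$$0\le Y_s\le I,\qquad Y_s=A_{s,t-1}^*Y_tA_{s,t-1}\quad(s\le t).\tag{A.1}$$
Since $\langle Y_1h,h\rangle=\lim_n\|A_{1,n}h\|^2$, it suffices to prove that $\bar Y:=\mathbb EY_1$ is zero.

For a random element $U$ of a separable Hilbert space, write $\|U\|_2^2=\mathbb E\|U\|^2$. For random operators, the norm inside this expectation is the Hilbert–Schmidt norm. Suppose $U$ is $\mathcal F_{\le m}$-measurable, $V$ is $\mathcal F_{\ge m+n}$-measurable, and one of them is centered. Expansion in a basis and Cauchy–Schwarz give
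$$|\mathbb E\langle U,V\rangle|\le\rho(n)\|U\|_2\|V\|_2.\tag{A.2}$$

### A.2 Energy loss from a deterministic vector

**Lemma 3 (Triangular covariance bound).** *Let $U_t,V_t$, $1\le t\le n$, be centered square-integrable random vectors. Suppose $U_t$ is $\mathcal F_{\le t}$-measurable and $V_t$ is a function of $P_t$. With $|V|^2=\sum_t\|V_t\|_2^2$, and likewise for $U$,*
$$\Bigl\|\sum_tV_t\Bigr\|_2^2\le K|V|^2,\qquad \Bigl|\sum_{s\le t}\mathbb E\langle U_s,V_t\rangle\Bigr|\le K|U||V|.$$
*The first bound also holds if the $V_t$ are functions of successive disjoint blocks of the sequence.*

*Proof.* Let $B\le\sqrt n$ be the least constant such that $\|\sum_tV_t\|_2\le B|V|$ for every admissible $V$. Setting terms to zero shows that the same constant applies to subsums.

Let $I_{s,i}=[s+2^i,s+2^{i+1})\cap[1,n]$. By (A.2),
$$\Bigl|\mathbb E\Bigl\langle U_s,\sum_{t\in I_{s,i}}V_t\Bigr\rangle\Bigr|\le\rho(2^i)B\|U_s\|_2\Bigl(\sum_{t\in I_{s,i}}\|V_t\|_2^2\Bigr)^{1/2}.$$
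For fixed $i$, each $t$ belongs to at most $2^i$ of these intervals. Applying Cauchy–Schwarz in $s$ and summing over $i$ gives
$$\Bigl|\sum_{s<t}\mathbb E\langle U_s,V_t\rangle\Bigr|\le\kappa B|U||V|.$$
Taking $U=V$ yields $B^2\le1+2\kappa B$, so $B\le1+2\kappa$. The second bound follows because $1+\kappa B\le K$.

Blocks whose indices differ by $m$ are at least $m$ time steps apart, so the same proof covers blocks. ∎

**Proposition 4 (Uniform loss).** *We have $\bar Y\le(1-c_0)I$, where $c_0=1/(1+2K)$.*

*Proof.* Fix a unit vector $h$ and define
$$h_t=A_{1,t}h,\qquad \xi_t=Q_th_{t-1},\qquad m_t=\mathbb Eh_t,\qquad a_t=\|Q_tm_t\|_2=\|\bar Q^{1/2}m_t\|.$$
By Pythagoras, the total expected loss is
$$L:=\sum_{t\ge1}\|\xi_t\|_2^2=1-\langle\bar Yh,h\rangle.$$

Since $Q_th_t=0$ and $h_t=h-\sum_{s\le t}\xi_s$,
$$a_t^2=\mathbb E\langle m_t-h_t,Q_tm_t\rangle=\sum_{s=1}^t\mathbb E\bigl\langle \xi_s-\mathbb E\xi_s,\,(Q_t-\bar Q)m_t\bigr\rangle.$$
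Sum over $t\le n$, apply Lemma 3, and let $n\to\infty$. This gives $\sum_ta_t^2\le K^2L$.

Next, $m_{t-1}=m_t+\mathbb E\xi_t$ and $\xi_t=Q_t\xi_t$. Hence
$$\|m_{t-1}\|^2-\|m_t\|^2=2\mathbb E\langle Q_tm_t,\xi_t\rangle+\|\mathbb E\xi_t\|^2\le2a_t\|\xi_t\|_2+\|\xi_t\|_2^2.$$
Summing over $t$, we obtain
$$1-\|m_n\|^2\le(1+2K)L.\tag{A.3}$$

By stationarity, $\|Q_tm_n\|_2=a_n$ for every $t$. Therefore
$$|\langle m_n,h-m_n\rangle|=\Bigl|\sum_{t\le n}\mathbb E\langle Q_tm_n,\xi_t\rangle\Bigr|\le a_n\sqrt{nL}.$$
Because $\sum a_n^2<\infty$, the right side tends to zero along a subsequence. Also $m_n\to0$ weakly, since $(m_n)$ is bounded, $\bar Q^{1/2}m_n\to0$, and $\bar Q^{1/2}$ has dense range. Thus $\|m_n\|\to0$ along that subsequence, and (A.3) gives $L\ge c_0$. ∎

### A.3 Decoupling the surviving energy

Fix a unit vector $h$ and put
$$\Phi=\mathbb E\langle Y_1Q_0h,Q_0h\rangle .$$
For $J\ge1$, define
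$$\psi_j=A_{-j+1,0}Q_{-j}h,\qquad C=\frac1J\sum_{j=0}^{J-1}\psi_j\psi_j^*.$$
Let $C_t$ be $C$ shifted in time by $t$, so that $C_t$ depends only on $P_{t-J+1},\dots,P_t$. Set
$$\widetilde C_w=\frac1w\sum_{t=0}^{w-1}C_{-t}.$$

**Lemma 5 (Averaged state).** *We have $\operatorname{tr}C\le1$ and $\mathbb E\operatorname{tr}(Y_1C)=\Phi$. Also $\mathbb E\operatorname{tr}C\to\Phi$ as $J\to\infty$, and*
$$\|\widetilde C_w-\mathbb EC\|_2^2\le\frac{2K}{\max(w,J)}.\tag{A.4}$$

*Proof.* Each $\psi_j$ has norm at most one. By (A.1) and stationarity,
$$\mathbb E\langle Y_1\psi_j,\psi_j\rangle=\Phi,\qquad \mathbb E\|\psi_j\|^2=\mathbb E\|A_{1,j}Q_0h\|^2\downarrow\Phi .$$
This proves the three assertions about traces.

For $x\in\mathcal H$, let $x_0=x$ and $x_{j+1}=P_{-j}x_j$. Then
$$\sum_j\langle\psi_j,x\rangle^2\le\sum_j\|Q_{-j}x_j\|^2\le\|x\|^2.$$
Thus $0\le C\le I/J$, and $\operatorname{tr}C^2\le1/J$. This proves (A.4) when $w\le J$.

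When $w>J$, split the sum defining $\widetilde C_w$ into $J$ residue classes. Each class has at most $2w/J$ terms, which depend on successive disjoint blocks. By Lemma 3, its centered sum has $L^2$ norm at most $\sqrt{2Kw}/J$. Add the classes and divide by $w$. ∎

**Proposition 6 (Decoupling).** *Suppose that either $\beta(n)\to0$, or there are finite numbers $b_i$ with*
$$\sum_{i\ge0}\Bigl(\rho(2^i)\sqrt{\mathbb E[R;\,R\le b_i]}+2^i\,\mathbb P(R>b_i)\Bigr)<\infty.\tag{A.5}$$
*Then $\mathbb E\operatorname{tr}((Y_1-\bar Y)C)\to0$ as $J\to\infty$.*

*Proof.* Write $z(u)=\mathbb E\operatorname{tr}((Y_u-\bar Y)C)$ for $u\ge1$. Steps 1–3 assume (A.5).

**Step 1: a dyadic expansion.** Fix $J$. For a finite-rank orthogonal projection $F$, (A.2) gives
$$|z(u)|\le\rho(u)\sqrt{\operatorname{rank}F}+\mathbb E\|C-FCF\|_{\rm tr}.$$
Letting $u\to\infty$ and then $F\uparrow I$ shows that $z(u)\to0$. Hence, if $Z_i$ is the average of $z(u)$ over $2^i\le u<2^{i+1}$,
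$$z(1)=\sum_{i\ge0}(Z_i-Z_{i+1}).\tag{A.6}$$

Put $w=2^i$ and $D=Y_w-\frac12(Y_{2w}+Y_{3w})$. Stationarity gives $z(u+t)=\mathbb E\operatorname{tr}((Y_u-\bar Y)C_{-t})$ and $\mathbb ED=0$. Consequently
$$Z_i-Z_{i+1}=\mathbb E\operatorname{tr}\bigl(D(\widetilde C_w-\mathbb EC)\bigr).$$

**Step 2: a rank bound.** Let $\Pi$ project onto the span of the ranges of $Q_t$, $w\le t<3w$. These $P_t$ fix every vector in $\ker\Pi$. By (A.1), $(I-\Pi)D(I-\Pi)=0$.

Thus $D=\Pi D+(I-\Pi)D\Pi$, and the two terms are Hilbert–Schmidt orthogonal. Since $D$ has operator norm at most one,
$$\operatorname{tr}D^2\le2\operatorname{rank}\Pi\le2\sum_{t=w}^{3w-1}R_t.$$

**Step 3: truncation.** Let $G$ be the event that $R_t\le b$ for all $w\le t<3w$. The operator $D\mathbf 1_G$ is $\mathcal F_{\ge w}$-measurable and satisfies
$$\|D\mathbf 1_G\|_2^2\le4w\,\mathbb E[R;\,R\le b].$$
Apply (A.2) and (A.4) to this part. On $G^c$, use $\|\widetilde C_w-\mathbb EC\|_{\rm tr}\le2$. We obtain
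$$|Z_i-Z_{i+1}|\le\rho(w)\sqrt{\frac{8Kw\,\mathbb E[R;\,R\le b]}{\max(w,J)}}+4w\,\mathbb P(R>b).$$

With $b=b_i$, this gives a summable bound independent of $J$. Condition (A.5) also implies $R<\infty$ almost surely. For fixed $i$, letting $J\to\infty$ and then $b\to\infty$ therefore shows that $Z_i-Z_{i+1}\to0$. Dominated convergence in (A.6) gives $z(1)\to0$.

**Step 4: the $\beta$-mixing case.** Since $0\le\operatorname{tr}(Y_kC)\le1$, we have $|z(k)|\le\beta(k)$. By (A.1),
$$|z(1)-z(k)|\le\frac2J\sum_{j<J}\|A_{1,k-1}\psi_j-\psi_j\|_2.$$
For fixed $k$, Cauchy–Schwarz, Pythagoras and stationarity give
$$\|A_{1,k-1}\psi_j-\psi_j\|_2^2\le k\bigl(\|\psi_j\|_2^2-\|\psi_{j+k-1}\|_2^2\bigr)\longrightarrow0\qquad(j\to\infty).$$
Hence $\limsup_J|z(1)|\le\beta(k)$. Now let $k\to\infty$. ∎

### A.4 Completion

Assume either hypothesis of Proposition 6. By Proposition 4 and Lemma 5,
$$\Phi=\lim_{J\to\infty}\mathbb E\operatorname{tr}(\bar YC)\le(1-c_0)\Phi,$$
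so $\Phi=0$. Letting $h$ run through a countable dense set of unit vectors gives $Y_1Q_0=0$ almost surely.

It follows that $Y_0=P_0Y_1P_0=Y_1$. By stationarity, all the $Y_n$ coincide almost surely, so $Y_nQ_0=0$. For deterministic $x,y$, (A.2) now gives
$$0=\mathbb E\langle Y_nx,Q_0y\rangle\longrightarrow\langle\bar Yx,\bar Qy\rangle.$$
Since $\bar Q$ has dense range, $\bar Y=0$ and the sequence converges. In particular, Theorem 1(2) holds.

It remains to verify (A.5) for the two rows of the table.

For the first row, take $b_i=\exp(c2^{i\alpha})$. The first term in (A.5) is $O(\exp(-c2^{i\alpha}/2))$. The second is summable because $\mathbb E\log^{1/\alpha}(1+R)<\infty$.

For the second row, we may assume $\gamma\le1$. Take $b_i=2^{i(1+2a)}$ and put $\delta=\gamma(1+2a)-1>0$. We have
$$\mathbb E[R;\,R\le b]\le b^{1-\gamma}\mathbb ER^\gamma,\qquad \mathbb P(R>b)\le b^{-\gamma}\mathbb ER^\gamma.$$
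The two terms in (A.5) are therefore $O(2^{-i\delta/2})$ and $O(2^{-i\delta})$.

This proves all convergence assertions of Theorem 1. Theorem 2(1) follows from $\rho(n)\le\lambda^n$. ∎

## Appendix B. Proof details for the counterexamples

### B.1 Tokens and tracks

**Lemma 7 (Zero–one law).** *Suppose $(P_t)$ is stationary and ergodic. If $A_{1,n}$ fails to converge strongly with positive probability, then the sequence diverges.*

*Proof.* Let $B_s$ be the event that $A_{s,n}$ has no strong limit. Then $B_s\subset B_{s+1}$, and these events have equal probability. Thus $B_1$ is invariant up to a null set and has probability one.

The vectors $h$ for which $A_{1,n}h$ converges therefore form, almost surely, a proper closed subspace. A Gaussian measure with full support gives every such subspace measure zero. Fubini's theorem supplies the required deterministic $h$. ∎

Let $D_0,D_1,\dots$ be positive integers, to be chosen below. Take orthonormal vectors $e_{j,x}$, with $j\ge0$ and $0\le x<D_j$, and an auxiliary copy of $\ell^2$ orthogonal to them. For a *label* $u\in[0,1)$, put $e_j(u)=e_{j,\lfloor D_ju\rfloor}$.

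Let $\Gamma_u$ be the unit-speed path that passes through $e_0(u),e_1(u),\dots$ along successive quarter circles. Define
$$c_u(0)=e_0(u),\qquad c_u(k)=\Gamma_u\Bigl(1+\frac12+\dots+\frac1k\Bigr),$$
and, for $k\ge1$,
$$W_u(k)=\operatorname{span}\{c_u(k-1),c_u(k),c_u(k+1)\}\cap c_u(k)^\perp.$$
Then $\dim W_u(k)\le2$, and $c_u(k)\to0$ weakly. Spherical distance is at most path length, so
$$\langle c_u(k'),c_u(k)\rangle\ge\cos(1/k)\qquad(|k'-k|\le1).\tag{B.1}$$

Now take a countable set of *tokens* $v$ with independent uniform labels $U_v$. A *schedule* is a random family $(\mathcal A_t,R_t)$, independent of the labels. Here $\mathcal A_t$ is a finite set of pairs $(v,k)$ with distinct tokens and *step numbers* $k\ge1$, and $R_t\ge2|\mathcal A_t|$ is an integer.

The schedule defines projections as follows. The kernel of $P_t$ is spanned by the spaces $W_{U_v}(k)$, $(v,k)\in\mathcal A_t$, together with enough initial basis vectors of the auxiliary space to make its dimension exactly $R_t$.

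A token *escapes* if it appears at infinitely many times $t\ge1$ and its successive step numbers $s_1,s_2,\dots$ satisfy
$$s_1=1,\qquad |s_{i+1}-s_i|\le1,\qquad\sum_is_i^{-2}<\infty.\tag{B.2}$$

**Lemma 8 (Tracking).** *If a fixed token $v$ escapes with positive probability, the $D_j$ can be chosen so that $A_{1,n}$ fails to converge strongly with positive probability.*

*Proof.* Let $E$ be the escape event. For each $j$, choose $n_j\ge1$ so that $c_u(k)$ has no component along any $e_{j,x}$ when $k\ge n_j-1$. This choice does not depend on the $D_j$.

On $E$, let $t_j$ be the last time at which $v$ appears with step number $n_j$. This time exists by (B.2), and all later step numbers exceed $n_j$. Let $Z_j<\infty$ count the tokens appearing at times $1,\dots,t_j$. Choose $D_j$ so large that
$$\mathbb E\bigl[\mathbf 1_E\min(1,Z_j/D_j)\bigr]\le2^{-j-2}\,\mathbb P(E).$$
By a union bound, with probability at least $\mathbb P(E)/2$ the event $E$ occurs and, for every $j$, each other token $v'$ counted by $Z_j$ has $e_j(U_{v'})\perp e_j(U_v)$. Work on this event.

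Start from $h_0=c_{U_v}(0)$. We claim that $h_t$ is a positive multiple of $c_{U_v}(s)$, where $s$ is the latest step number of $v$, initially zero. Suppose this holds at time $t-1$.

The vector $h_{t-1}$ lies in $\overline{\operatorname{span}}\{e_j(U_v):t_j\ge t\}$. So does $W_{U_v}(k)$ if $(v,k)\in\mathcal A_t$. All other generators of $\ker P_t$ are orthogonal to this span. Hence $h_t=h_{t-1}$ if $v$ does not appear at time $t$. If $v$ appears with step number $s_i$, then $h_t$ is the projection of $h_{t-1}$ onto the line through $c_{U_v}(s_i)$. This proves the claim.

By (B.1) and (B.2),
$$\inf_t\|h_t\|\ge\prod_i\cos(1/s_i)>0.$$
Since $h_t\to0$ weakly, it has no norm limit. ∎

### B.2 A schedule with prescribed correlation decay

For each *level* $k\ge1$, choose a finite set $\mathcal G_k$ of positive integers, called *ranges*. Choose also positive integers $\mu(k,g)$ for $g\in\mathcal G_k$. Define list sizes by
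$$N_0=1,\qquad N(k,g)=gN_{k-1}\bigl(1+\mu(k,g)\bigr),\qquad N_k=\max_{g\in\mathcal G_k}N(k,g).$$
Let $\omega_t=(k_t,g_t,R_t)$, $t\in\mathbb Z$, be i.i.d. marks. Time $t$ is *idle* if $k_t=0$. Otherwise we require $g_t\in\mathcal G_{k_t}$ and $R_t\ge2N(k_t,g_t)$. Assume that
$$\mathbb E[g_0;\,k_0=k]\ge k\qquad(k\ge1).\tag{B.3}$$

The *parent* of a non-idle time $s$ is the first $t>s$ with $k_t=k_s+1$ and $g_t\ge t-s$, if there is one. Each non-idle time $t$ receives a list $L_t$ of exactly $N(k_t,g_t)$ tokens. It consists of the lists of the children of $t$, completed by fresh tokens $(t,1),(t,2),\dots$.

This is well defined by induction on the level. At most $g_tN_{k_t-1}$ tokens are inherited, so at least $\mu(k_t,g_t)g_tN_{k_t-1}$ are fresh.

Set $\mathcal A_t=L_t\times\{k_t\}$, with $\mathcal A_t$ empty at idle times. The resulting projections are a shift-equivariant function of i.i.d. marks and label arrays. They are therefore stationary and ergodic.

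To measure dilution, set $x_t=1$ for $t\le0$ and $x_t=0$ for idle $t>0$. For the remaining times define
$$x_t=\frac1{\mu(k_t,g_t)}\max\bigl\{x_s:\ t-g_t\le s<t,\ \text{and either }s\le0\text{ or }k_s=k_t-1\bigr\},\tag{B.4}$$
where an empty maximum is zero. The variable $\eta_n=\sup_{t\ge n}x_t\le1$ depends only on marks at positive times.

**Lemma 9 (Escape and dilution).** *For suitable $D_j$, this sequence diverges and satisfies $\rho(n)^2\le\mathbb E\eta_n$ for all $n\ge1$.*

*Proof.* **Step 1: escape.** With positive probability $k_1=1$. Follow the token $(1,1)$ through successive parents. When it reaches level $k-1$, the later marks are still i.i.d. By (B.3), the probability that it finds no parent is
$$\prod_{m\ge1}\bigl(1-\mathbb P(k_0=k,\ g_0\ge m)\bigr)\le e^{-k}.$$
Since $\sum_{k\ge2}e^{-k}<1$, with positive probability its step numbers are $1,2,3,\dots$. Lemmas 7 and 8 give divergence.

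**Step 2: counting old tokens.** Call a token *old* if it was created at a time $\le0$. For non-idle $t>0$, induction and (B.4) give
$$\#\{\text{old tokens in }L_t\}\le g_tN_{k_t-1}\,\mu(k_t,g_t)\,x_t\le x_t\,\#\{\text{fresh tokens in }L_t\}.$$
Indeed, there are at most $g_t$ children, and a child $s$ has at most $x_sN_{k_t-1}$ old tokens.

For non-idle $t\ge n$, let $L_t'$ be $L_t$ with the lists of its children $s\ge n$ removed. The sets $L'_t$ partition the tokens appearing at times $\ge n$. Their sizes depend only on $(\omega_t)_{t\ge n}$. In each of them, the proportion of old tokens is at most $\eta_n$.

**Step 3: correlation.** Let $f\in L^2(\mathcal F_{\le0})$ and $f'\in L^2(\mathcal F_{\ge n})$, and condition on all marks $\omega$.

The variable $f$ depends only on past marks and old labels. Its conditional mean and variance depend only on $(\omega_t)_{t\le0}$. The variable $f'$ is a function of $(\omega_t)_{t\ge n}$ and the unordered label sets of the $L'_t$. Its conditional mean depends only on $(\omega_t)_{t\ge n}$. The two conditional means are therefore independent, and
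$$\operatorname{Cov}(f,f')=\mathbb E\operatorname{Cov}(f,f'\mid\omega).$$

Given $\omega$, expand $f'$ in an orthonormal product basis for the independent labels, and group terms by the finite set $S$ of labels they involve. This gives an orthogonal decomposition
$$f'-\mathbb E[f'\mid\omega]=\sum_{S\ne\emptyset}f'_S.$$
Only sets $S$ consisting entirely of old tokens contribute to the covariance with $f$.

By symmetry, the conditional $L^2$ norm of $f'_S$ is unchanged when $S$ is moved by permutations within the $L'_t$. Each orbit is finite. In each orbit, the proportion of entirely old sets is at most $\eta_n$, because a uniform permutation sends any one token to an old token with probability at most $\eta_n$. Hence
$$\sum_{S\text{ entirely old}}\mathbb E\bigl[(f'_S)^2\mid\omega\bigr]\le\eta_n\operatorname{Var}(f'\mid\omega).$$
Applying Cauchy–Schwarz conditionally and then in $\omega$ gives
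$$\operatorname{Cov}(f,f')^2\le\mathbb E\bigl[\eta_n\operatorname{Var}(f\mid\omega)\bigr]\,\mathbb E\operatorname{Var}(f'\mid\omega).$$
Since $\eta_n$ is independent of the past marks, the right side is at most $\mathbb E\eta_n\cdot\operatorname{Var}f\cdot\operatorname{Var}f'$. ∎

**Proposition 10 (Prescribed law).** *Let $r:\{0,1,\dots\}\to(0,1]$ be nonincreasing, with $r(0)=1$ and $r(m)r(n)\le r(m+n)$. Let $\nu$ be a law on $\{0,1,\dots\}$ with*
$$\sum_{n\ge1}\nu\bigl(R\ge n/r(n)^2\bigr)=\infty.\tag{B.5}$$
*Then some stationary sequence with $R\sim\nu$ and $\rho(n)\le r(n)$ diverges.*

*Proof.* Take $\mu(k,g)=\lceil r(g)^{-2}\rceil$ and $\mathcal G_k=\{1,\dots,G_k\}$, with $G_k$ chosen inductively below.

At each time draw $R_t\sim\nu$ and, independently, a candidate level $k\ge1$ with probability $2^{-k}$. Let $g_t$ be the largest $g\le G_k$ with $2N(k,g)\le R_t$, and set $k_t=k$. If there is no such $g$, the time is idle.

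Put $b(m)=m/r(m)^2$. Then $2N(k,m)\le6N_{k-1}b(m)\le b(6N_{k-1}m)$, so
$$\mathbb E[g_0;\,k_0=k]\ge2^{-k}\sum_{m=1}^{G_k}\nu\bigl(R\ge b(6N_{k-1}m)\bigr).$$
The terms of (B.5) are nonincreasing, so that series diverges along every arithmetic progression. We can therefore choose $G_k$ to satisfy (B.3).

Finally, induction in (B.4) gives, for non-idle $t>0$,
$$x_t\le r(g_t)^2\,r\bigl((t-g_t)_+\bigr)^2\le r(t)^2.$$
Thus $\eta_n\le r(n)^2$, and Lemma 9 applies. ∎

**Proposition 11 (Critical boundary).** *For every $a>0$, there is a divergent stationary sequence with $\rho(n)=O(n^{-a})$ and $\mathbb ER^{1/(1+2a)}<\infty$.*

*Proof.* Put $\gamma=1/(1+2a)$. Given the levels below $k$, choose $p_k$, the reciprocal of a positive integer, so that
$$k(6N_{k-1}p_k)^\gamma\le2^{-k}.$$
Let $\mathcal G_k$ consist of $k/p_k$ distinct powers of two. Choose them so large that each $g\in\mathcal G_k$ satisfies $g\ge2$ and $p_kg^{2a}\ge1$, and is at least twice every range of a lower level. Set $\mu(k,g)=\lceil p_kg^{2a}\rceil$.

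Give the pair $(k,g)$ probability $p_k/g$, with $R_t=2N(k,g)$. These probabilities sum to at most one. With the remaining probability, the time is idle and $R_t=0$. Condition (B.3) holds with equality. Also $2N(k,g)\le6N_{k-1}p_kg^{1+2a}$, so
$$\mathbb ER^\gamma\le\sum_k\sum_{g\in\mathcal G_k}\frac{p_k}g\,(6N_{k-1}p_k)^\gamma g\le1.$$

If $t>0$ and $x_t>0$, then $t\le2g_t$. This follows by induction, since the maximizing $s$ in (B.4) satisfies either $s\le0$ or $s\le2g_s\le g_t$. Moreover $x_t\le1/\mu(k_t,g_t)$. Therefore
$$\mathbb E\eta_n\le\sum_{t\ge n}\mathbb Ex_t\le\sum_k\sum_{\substack{g\in\mathcal G_k\\2g\ge n}}2g\cdot\frac{p_k}g\cdot\frac1{p_kg^{2a}}=O(n^{-2a}),$$
because all ranges are distinct powers of two. Lemma 9 completes the proof. ∎

**Proof of the divergence assertions in Theorem 1.** The functions $r(n)=e^{-cn^\alpha}$ and $r(n)=(1+n)^{-a}$ satisfy the hypotheses on $r$ in Proposition 10. For them, (B.5) is equivalent to $\mathbb E\log^{1/\alpha}(1+R)=\infty$ and to $\mathbb ER^{1/(1+2a)}=\infty$, respectively. This proves the last column of the table. Proposition 11 proves Theorem 1(1). ∎

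### B.3 The reversible chain

**Proof of Theorem 2(2).**

**Step 1: the chain.** Choose an even $d\ge4$ with $2\sqrt{d-1}/d\le\theta$. Let $\mathbb F$ be the free group on $d/2$ generators, viewed as the $d$-regular tree. Give its vertices i.i.d. pairs $\zeta_x=(U_x,R_x)$, where $U_x$ is uniform and independent of $R_x\sim\nu$.

Let $S_t$ be an independent simple random walk from the identity $o$, and put
$$X_t=(\zeta_{S_tx})_{x\in\mathbb F}.$$
The transition operator of $X_t$ averages a symmetric set of measure-preserving shifts. The chain is therefore stationary and reversible, and we extend it to negative times.

The shifts permute the nonconstant elements of an orthonormal product basis. This action is free, because a nonidentity element of $\mathbb F$ has infinite order and preserves no nonempty finite set. The mean-zero $L^2$ space is thus a direct sum of copies of $\ell^2(\mathbb F)$. On each copy the transition operator is that of simple random walk, whose norm is $2\sqrt{d-1}/d$ by Kesten's theorem [11]. Hence $\lambda\le\theta$, and the chain is ergodic.

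**Step 2: the schedule.** The tokens are the vertices. Let $g_x$ be the largest $g\ge1$ with $4d^g\le R_x$, or zero if there is none. The assumption on $\nu$ gives
$$\sum_{n\ge1}\mathbb P(g_x\ge n)=\infty.\tag{B.6}$$
Say that $x$ *serves* $v$ if $0<\operatorname{dist}(v,x)\le g_x$. Let $k(v,x)$ count the vertices on the geodesic from $v$ to $x$ that serve $v$. Set
$$\mathcal A_t=\{(v,k(v,S_t)):S_t\text{ serves }v\},\qquad R_t=R_{S_t}.$$
If $g_x\ge1$, then $x$ serves at most $2d^{g_x}$ vertices. Hence $2|\mathcal A_t|\le R_t$. The construction is translation invariant, so $P_t$ is a fixed measurable function of $X_t$. Its codimension has law $\nu$.

**Step 3: the token $o$ escapes.** The walk is transient. It therefore visits every vertex of some geodesic ray from $o$, and this ray is independent of the scenery. By (B.6) and Borel–Cantelli, infinitely many vertices of the ray serve $o$.

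The first step number is one, since the walk visits the whole geodesic to a vertex before reaching that vertex. Let $x,x'$ be consecutively visited vertices that serve $o$. No interior vertex of the geodesic between them serves $o$. If $y$ is the point of that geodesic closest to $o$, both $k(o,x)$ and $k(o,x')$ belong to $\{k(o,y),k(o,y)+1\}$. Thus successive step numbers differ by at most one.

The distance from $o$ increases at each step with probability at least $3/4$. Each sphere of radius $n\ge1$ is therefore visited at most twice in expectation. Let $B_n$ be independent Bernoulli variables with means $\mathbb P(g_x\ge n)$. Since the walk and scenery are independent,
$$\mathbb E\sum_is_i^{-2}\le2\,\mathbb E\sum_{n:B_n=1}(B_1+\dots+B_n)^{-2}\le2\sum_{k\ge1}k^{-2}<\infty.$$
Thus (B.2) holds almost surely. Lemmas 7 and 8 give divergence. ∎

### B.4 The countable chain

**Proof of Theorem 2(3).** The states are $o$ and the triples $(j,x,i)$ with
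$$j\ge1,\qquad 1\le x\le2^{j+4},\qquad 1\le i\le2^j.$$
From $o$, move to $(j,x,1)$ with probability $4^{-j}2^{-j-4}$, and otherwise stay at $o$. During the excursion $(j,x)$, increase $i$ by one at each step, and return to $o$ after $i=2^j$. This chain is irreducible and aperiodic. It is positive recurrent because $\sum_j4^{-j}2^j<\infty$. Take its stationary version.

Index an orthonormal basis $(e_w)$ by finite words whose $j$-th letter lies in $\{1,\dots,2^{j+4}\}$. Let $P(o)=I$. With $\varphi=\pi i/2^{j+1}$, let the kernel of $P(j,x,i)$ be spanned by the finitely many vectors
$$-\sin\varphi\;e_w+\cos\varphi\;e_{wx},\qquad |w|=j-1.$$
The excursion $(j,x)$ sends each such $e_w$ to $\sigma_je_{wx}$, where $\sigma_j=\cos^{2^j}(\pi/2^{j+1})$. It fixes every basis vector outside these planes. Since $1-\sigma_j=O(2^{-j})$ and $\sigma_j>0$, we have $\prod_j\sigma_j>0$.

Condition on $X_0=o$ and start from the basis vector of the empty word. Suppose the excursion $(j,x)$ has just carried it to a multiple of $e_{wx}$. The first excursion of index $j+1$ carries it further unless $(j,x)$ recurs first. That recurrence has probability at most
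$$\frac{4^{-j}2^{-j-4}}{4^{-j-1}}=2^{-j-2}.$$
With conditional probability at least $3/4$, no such recurrence happens for any $j$. The iterates then include infinitely many mutually orthogonal vectors of norm at least $\prod_j\sigma_j$, so they have no norm limit. Lemma 7 gives divergence. ∎
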